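\documentclass[runningheads,envcountsame,envcountsect]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,mathpartir}
\usepackage{hyperref}

\newcommand{\KAT}{\ensuremath{\mathsf{KAT}}}
\newcommand{\GKAT}{\ensuremath{\mathsf{GKAT}}}
\newcommand{\CFGKAT}{\textsf{CF-GKAT}}
\newcommand{\KG}{\ensuremath{\mathsf{KAT{+}G}}}
\newcommand{\KI}{\ensuremath{\mathsf{KAT{+}I}}}
\newcommand{\K}{\ensuremath{\mathsf{K}}}
\newcommand{\goto}{\mathtt{goto}}
\newcommand{\seq}{\mathbin{;}}
\newcommand{\F}{\mathbb{F}_3}
\newcommand{\G}{\mathbb{G}}
\newcommand{\Bad}{\mathcal{B}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\codim}{\operatorname{codim}}
\newcommand{\Ax}[1]{\textup{\textsc{#1}}}

\begin{document}

\title{Goto and Ghost Variables Shorten Proofs:\\ A Doubly Exponential Lower Bound\\ for Kleene Algebra}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Doubly Exponential Lower Bound for Kleene Algebra}
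\institute{}
\maketitle

\begin{abstract}
Kleene Algebra with Tests (\KAT) has complete axioms and is decidable in polynomial space. We show unconditionally that its proofs can still be doubly exponentially large. We give valid inequalities of size $\Theta(k)$ whose smallest derivations from Kozen's axioms have $2^{2^{\Theta(k)}}$ symbols, and whose derivations all have $2^{\Omega(k)}$ steps. Derivations may reuse lines, but have no substitution rule. Adding \texttt{goto} environments and a uniqueness rule, in the style of \CFGKAT, lowers the smallest size to $2^{\Theta(k)}$. Adding instead $k$ indicator variables, initialized on both sides of the inequality, makes it polynomial. The lower bounds also apply to deriving a Hoare triple for one while loop from triples for deterministic programs of constant size. For identities of size $n$ between regular expressions over a growing alphabet, we obtain a size bound of $2^{2^{\Omega(\sqrt n)}}$ in the systems of Kozen and of Salomaa.
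\end{abstract}

\section{Introduction}\label{sec:intro}

An equational proof is a certificate that two programs agree. Kleene Algebra with Tests (\KAT)~\cite{kozen97} supplies such certificates for properties of control flow: every valid equation follows from finitely many axioms~\cite{kozen94,kozensmith}. Kozen~\cite{kozen08} showed that \KAT{} can also account for \texttt{goto}, by compiling jumps into expressions.

\CFGKAT~\cite{cfgkat} takes a different approach. It extends the deterministic fragment \GKAT~\cite{gkat} with jumps and \emph{indicator variables} as primitives. Van Koevering, Silva, Zhang and Kapp\'e~\cite{source} recently gave it a complete calculus. Their judgments carry \emph{environments}, which bind labels to code and so represent systems of equations compactly. They also show that a \emph{ghost} variable, one that is neither tested nor observed, can be deleted from a program.

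Neither device adds to what \KAT{} can prove about programs without indicator variables, because \KAT{} is already complete. They may, however, change the size of proofs, about which little is known. Validity is PSPACE-complete~\cite{cks}, so some proofs have superpolynomial size unless $\mathrm{NP}=\mathrm{PSPACE}$. The completeness proof gives a doubly exponential upper bound, since it determinizes an automaton and then writes it out as an expression. This leaves three questions:
(Q1)~whether either exponential is necessary;
(Q2)~how much environments and indicator variables can save; and
(Q3)~whether large proofs are needed for deterministic programs once hypotheses are allowed.

\begin{figure}[t]
\[
\begin{array}{r@{\quad}l}
\text{loop:} & \textbf{while } t \textbf{ do } p\\[1ex]
\text{monitor:} & \ell_i:\ \textbf{if } t \textbf{ then }
 (\textbf{if } t_j \textbf{ then } p\seq\goto\,\ell_{i+1}\textbf{ else } p\seq\goto\,\ell_i)\\
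& \phantom{\ell_i:\ }\textbf{else } (\textbf{accept}\text{ when } i=0,\ \textbf{fail}\text{ otherwise})
 \qquad (i\in\mathbb Z/3)
\end{array}
\]
\caption{A loop, and a monitor that counts modulo $3$ the iterations in which $t_j$ holds.}
\label{fig:monitor}
\end{figure}

We answer all three with one family of examples. Consider the loop in Fig.~\ref{fig:monitor} and further tests $t_1,\dots,t_k$. A \emph{monitor} runs the loop, counts at most three of these tests modulo $3$, and accepts one particular outcome. We choose $\Theta(k)$ monitors so that every terminating run of the loop is accepted by one of them. The smallest proofs of this fact have the following sizes.
\begin{center}
\begin{tabular}{l@{\qquad}l}
\hline
\KAT & $2^{2^{\Theta(k)}}$\rule{0pt}{3ex}\\
\KAT{} with environments & $2^{\Theta(k)}$\\
\KAT{} with $k$ initialized indicator variables & $k^{O(1)}$\\
\hline
\end{tabular}
\end{center}
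After an overview in Sect.~\ref{sec:overview} and the definitions in Sects.~\ref{sec:semantics} and~\ref{sec:axioms}, we provide:
\begin{enumerate}
\item A lower bound on the loop complexity of the terms that occur in any derivation, in Sect.~\ref{sec:lower}. It holds under Hoare-style hypotheses on deterministic programs (Q3), and even if all valid equations between deterministic programs are axioms.
\item The bounds in the table (Q1, Q2), an exponential lower bound on the number of steps in \KAT, and a doubly exponential lower bound for regular expressions, in Sect.~\ref{sec:cases}.
\end{enumerate}
Sects.~\ref{sec:related} and~\ref{sec:conclusion} discuss related work and open questions.

\smallskip\noindent\textit{\textbf{Scope.}}
We compare programs by their terminating runs, as \KAT{} does. Every instance of an axiom is available and every line can be reused, but no rule substitutes terms for letters in a derived line. We claim no lower bound for equivalences between two \CFGKAT{} programs without hypotheses.

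\section{Overview}\label{sec:overview}

\paragraph{\bf Semantics}
The counts of $t_1,\dots,t_k$ modulo $3$ form a vector in $\G=\F^k$, the \emph{weight} of a run. Each monitor accepts the runs whose weight lies in one coset, and these cosets cover $\G$. The cover encodes Tseitin's parity principle~\cite{tseitin} on an expander. It cannot be verified by combining cosets of small codimension.

\paragraph{\bf Axiomatization}
We work in one generous calculus, \K. It has both of Kozen's induction rules, and least and unique solutions for environments of any size. It also takes as axioms all valid inequalities that are loop-free or have a deterministic right side.

\paragraph{\bf Lower Bound}
Every line of a derivation of a valid inequality is valid, so languages alone cannot measure progress. We record more about a program. Call a loop \emph{dense} if every sequence of counter increments occurs in one of its cycles. The weights of its cycles form a subgroup $H$, and an accepting path through the loop can be pumped to any weight in a coset of $H$. We require each such coset of the left side of an inequality to be obtainable locally from those of the right side.

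Every rule of \K{} preserves this requirement, as long as all the groups $H$ have small codimension. Our inequality violates it. Hence some line contains a dense loop that tracks a large quotient $\G/H$. The control-flow graph of that line then has exponential \emph{cycle rank}. With \texttt{goto} this takes exponentially many symbols, and without \texttt{goto} doubly exponentially many.

\paragraph{\bf Case Studies}
The upper bounds track the whole weight vector. They store it in a matrix of expressions, in the current label, or in $k$ indicator variables.

\section{Semantics}\label{sec:semantics}

\subsection{Terms and Flowcharts}

Fix finite sets of primitive tests, actions, and indicator variables $Y$. The variables take values in a finite set $I\ni 0$. Let $N=|I|^{|Y|}$ be the number of valuations, so $N=1$ when $Y$ is empty. \emph{Tests} $b$ are Boolean combinations of primitive tests and equations $y=i$. \emph{Terms} are given by
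\[
e,f ::= b \mid p \mid y\leftarrow i \mid e+f \mid e\seq f \mid E_\ell .
\]
Here $E$ is an \emph{environment}. It has finitely many labels and binds each label $\ell$ to
\[
\textstyle f_\ell+\sum_{\ell'}A_{\ell\ell'}\seq\goto\,\ell' ,
\]
where the \emph{entries} $A_{\ell\ell'}$ and \emph{exits} $f_\ell$ are terms. The term $E_\ell$ means $\goto\,\ell$ in $E$. We write $e^*$ for the case of one label with entry $e$ and exit $1$. A term is \emph{structured} if all its environments have this form, and \emph{loop-free} if it has none. The \emph{size} $|e|$ is the number of symbols in $e$, each name counting once.

\begin{definition}[Flowchart]
The flowchart of a term is a directed graph with a start node and an end node. For a test, action or assignment, it is one edge with that label. All other edges are labeled $1$. For $e+f$, join the two flowcharts in parallel between new start and end nodes. For $e\seq f$, join them in series through new start, middle and end nodes. For $E_\ell$, take new start and end nodes and one \emph{hub} per label. Put a copy of $A_{\ell'\ell''}$ from hub $\ell'$ to hub $\ell''$, a copy of $f_{\ell'}$ from hub $\ell'$ to the end, and an edge from the start to hub $\ell$.
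\end{definition}

An \emph{atom} is a truth assignment to the primitive tests. A \emph{store} is an atom with a valuation, and a \emph{configuration} is a node with a store. A test edge can be taken when the store satisfies it. An assignment edge updates the valuation. An action edge keeps the valuation and replaces the atom by any atom.

A \emph{path} is a sequence of such moves. Its \emph{string} $\alpha_0p_1\alpha_1\cdots p_n\alpha_n$ lists its actions and the atoms around them. Its \emph{type} is the pair of its first and last stores, and its \emph{run} is its string together with its type. Runs compose when the stores match. A path from start to end is \emph{accepting}, and $L(e)$ is the set of runs of accepting paths. An inequality $e\le f$ is \emph{valid} if $L(e)\subseteq L(f)$. For $Y=\emptyset$ this is the usual guarded-string semantics.

An environment is \emph{guarded} if every run of every entry contains an action. A term is \emph{deterministic} if accepting paths leave each configuration by at most one edge of the flowchart.

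\subsection{Cycle Rank}

The \emph{cycle rank}~\cite{eggan} of an acyclic digraph is $0$. That of a strongly connected digraph with a cycle is $1$ plus the least rank obtained by deleting one vertex. That of any other digraph is the largest rank of a strong component. Deleting a vertex never raises the rank and lowers it by at most $1$. We write $\rho(e)$ for the rank of the flowchart of $e$. The following bounds are known~\cite{eggan,gruberholzer}.

\begin{lemma}\label{lem:rank}
We have $\rho(e+f)=\rho(e\seq f)=\max(\rho(e),\rho(f))$ and $\rho(e)\le|e|$. If $e$ is structured, then $\rho(e)$ is at most its star height, and $\rho(e)=O(\log|e|)$.
\end{lemma}
\begin{proof}
Sums and products create no cycles, and every cycle created by an environment passes through a hub. This gives all claims but the last. In a structured term, each vertex of the syntax tree contributes $O(1)$ nodes. Edges only join nodes contributed by equal or adjacent vertices. Delete the nodes of a centroid of the tree and recurse into the remaining subtrees, each of which has at most half the size. \qed
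\end{proof}

\subsection{The Hard Inequalities}\label{sec:hard}

For some $\eta>0$ there are arbitrarily large connected $3$-regular graphs in which every set $U$ of at most half the vertices satisfies $|\partial U|\ge\eta|U|$~\cite{hlw}. Here $\partial U$ is the set of edges with exactly one end in $U$. Fix such a graph, with vertex set $V$ and edges $1,\dots,k$, so that $k=3|V|/2$. Asymptotic statements refer to this family. Choose signs $\chi(v)\in\{\pm1\}\subseteq\F$, for $v\in V$, whose product is $-1$.

\begin{definition}[Bad Cosets]
Let $\G=\F^k$. The family $\Bad$ consists of the cosets $B=\{\xi\in\G\mid \xi|_{S_B}=a_B\}$ of two kinds:
\begin{enumerate}
\item $S_B$ is a single edge and $a_B=0$;
\item $S_B=\partial\{v\}$ for a vertex $v$, and $a_B\in\{\pm1\}^{S_B}$ has product $-\chi(v)$.
\end{enumerate}
\end{definition}

There are $k+4|V|$ bad cosets, and they cover $\G$. Indeed, a vector outside all of them would have entries $\pm1$ and give $-1=\prod_v\chi(v)=\prod_j\xi_j^2=1$.

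We use one action $p$ and primitive tests $s,t,t_1,\dots,t_k$. The \emph{weight} $\varphi(u)\in\G$ of a run $u$ counts in coordinate $j$ the actions that are preceded by an atom satisfying $t_j$. Weights add under composition. Let
\[
W=(t\seq p)^*\seq\neg t .
\]
For $B\in\Bad$ and $a\in\F^{S_B}$, let $D_{B,a}$ be a term whose runs are the $u\in L(W)$ with $a+\varphi(u)|_{S_B}=a_B$. The \emph{monitor} of $B$ is $D_B=D_{B,0}$. It can be written as a deterministic \texttt{goto} program with at most $27$ labels, as in Fig.~\ref{fig:monitor}. By Kleene's theorem it can also be written as a structured term of constant size. Since $\Bad$ covers $\G$, the following inequality of size $\Theta(k)$ is valid:
\begin{equation}\label{eq:cover}
\textstyle W\le\sum_{B\in\Bad}D_B .
\end{equation}
It implies an entailment between Hoare triples with precondition $s$ and postcondition false:
\begin{equation}\label{eq:hoare}
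\{\,s\seq D_B\le 0\mid B\in\Bad\,\}\ \vdash\ s\seq W\le 0 .
\end{equation}
Let $Z$ assign $0$ to every variable in $Y$, with $Z=1$ if $Y$ is empty. The \emph{initialized} forms of \eqref{eq:cover} and \eqref{eq:hoare} have $Z$ prefixed to both sides of the conclusion. The prefix overwrites the auxiliary variables, and so plays the role of the final \texttt{return} in~\cite{source}.

\section{Axiomatization}\label{sec:axioms}

\begin{figure}[t]
\small
\noindent\Ax{Semiring}: the laws of idempotent semirings for $+$, $\seq$, $0$, $1$; the law $e\le e+f$; reflexivity and transitivity of $\le$; monotonicity of $+$ and $\seq$.
\begin{mathpar}
\inferrule[Unfold]{ }{\textstyle f_\ell+\sum_{\ell'}A_{\ell\ell'}\seq E_{\ell'}\le E_\ell \qquad 1+e^*\seq e\le e^*}
\and
\inferrule[Shift]{ }{E_\ell\seq g\equiv(E\seq g)_\ell}
\and
\inferrule[Least]{\textstyle\forall\ell.\ f_\ell+\sum_{\ell'}A_{\ell\ell'}\seq x_{\ell'}\le x_\ell}{E_\ell\le x_\ell}
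\and
\inferrule[Right]{g+x\seq e\le x}{g\seq e^*\le x}
\and
\inferrule[Unique]{\textstyle\forall\ell.\ f_\ell+\sum_{\ell'}A_{\ell\ell'}\seq x_{\ell'}\equiv x_\ell\\ E\text{ guarded}}{x_\ell\le E_\ell}
\\
\inferrule[Finite]{e\le f\text{ valid}\\ e,f\text{ loop-free}}{e\le f}
\and
\inferrule[Det]{e\le f\text{ valid}\\ f\text{ deterministic}}{e\le f}
\end{mathpar}
\caption{The calculus \K. The symbol $\equiv$ abbreviates two inequalities. The environment $E\seq g$ is $E$ with each exit $f_\ell$ replaced by $f_\ell\seq g$.}
\label{fig:rules}
\end{figure}

The rules of \K{} appear in Fig.~\ref{fig:rules}. A \emph{derivation} is a finite sequence of inequalities, its \emph{steps}, each of which is a hypothesis or follows from earlier steps by a rule. Its \emph{size} is its total number of symbols, and its \emph{rank} is the largest rank of a term in it. It may use additional tests and actions. We are interested in three weaker calculi.
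\begin{itemize}
\item \KAT{} is Kozen's calculus~\cite{kozen97} on structured terms with $Y=\emptyset$, with one congruence rule for each constructor.
\item \KG{} adds environments, with \Ax{Unfold}, \Ax{Shift}, \Ax{Least} and \Ax{Unique}. The last is the counterpart of the uniqueness rule of~\cite{source}.
\item \KI{} adds indicator variables to \KAT, with the laws of~\cite{source,katb}. The tests $y=i$ partition $1$. We have $y\leftarrow i\seq y=i\equiv y\leftarrow i$, and $y=i\seq y\leftarrow i\equiv y=i$, and $y\leftarrow i\seq y\leftarrow j\equiv y\leftarrow j$. Assignments and tests on $y$ commute with actions, with primitive tests, and with assignments and tests on other variables.
\end{itemize}

\begin{lemma}\label{lem:embed}
A derivation in \KAT, \KG{} or \KI{} yields a \K-derivation of the same conclusion, from the same hypotheses, with no larger rank. If finitely many valid equation schemes of Kleene algebra are added as axioms, the rank grows by at most a constant.
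\end{lemma}
\begin{proof}
The Boolean and indicator laws are instances of \Ax{Finite}. Kozen's left induction rule is \Ax{Shift} followed by \Ax{Least}, and the two sides of \Ax{Shift} have equal rank. Congruence for star follows from \Ax{Unfold} and \Ax{Least}. An added scheme has a fixed derivation from Kozen's axioms~\cite{kozen94}. The rank of an instance of it exceeds that of the substituted terms by at most the largest star height in the fixed derivation. \qed
\end{proof}

The rule \Ax{Det} makes \K{} stronger still. The control-flow graph of a \CFGKAT{} program without free jumps is a deterministic term, if we read \texttt{return} as $Z$ followed by termination. Bisimilar programs have the same runs. So every equivalence between such programs that is provable in~\cite{source} is an axiom of \K.

\section{The Lower Bound}\label{sec:lower}

The proof has four parts. Sect.~\ref{sec:local} shows that $\Bad$ does not cover $\G$ locally. Sect.~\ref{sec:dense} shows that dense loops of small rank have large groups. Sect.~\ref{sec:marks} refines language inclusion using these groups, and Sect.~\ref{sec:sound} shows that derivations of small rank preserve the refinement.

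Throughout, $d=\lfloor\eta k/30\rfloor$, and $k$ is large enough that $d\ge3$.

\subsection{Local Covers}\label{sec:local}

\begin{definition}[Closure]\label{def:closure}
A subgroup or coset of $\G$ is \emph{wide} if it has codimension at most $d$. A family $\mathcal F$ of wide cosets is \emph{closed} if, for every wide coset $R$ and wide subgroup $K$,
\begin{equation}\label{eq:closed}
\bigl(\forall\xi\in R.\ \xi+K\in\mathcal F\bigr)\implies R\in\mathcal F .
\end{equation}
We write $\cl(\mathcal F)$ for the least closed family containing $\mathcal F$.
\end{definition}

A closed family contains every wide coset that is included in one of its members. Closure commutes with translation by an element of $\G$.

The next proof is the standard degree argument for Tseitin's principle~\cite{grigoriev,bgip}, applied to indicator functions of cosets.

\begin{lemma}[No Local Cover]\label{lem:local}
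$\G\notin\cl(\Bad)$.
\end{lemma}
\begin{proof}
The functions $\{\pm1\}^k\to\F$ have a basis of monomials $\xi^S=\prod_{j\in S}\xi_j$. For edge sets $S,S'$ of size at most $2d$, write $S\sim S'$ if $S\mathbin{\triangle}S'=\partial U$ for some $U$ with $|U|\le|V|/2$. Expansion then gives $|U|\le4d/\eta\le|V|/5$. The set $U$ is unique, because only its complement has the same boundary. Put $\chi(S,S')=\prod_{v\in U}\chi(v)$.

If $U$ witnesses $S\sim S'$ and $U'$ witnesses $S'\sim S''$, then $U\mathbin{\triangle}U'$ has size at most $2|V|/5$ and witnesses $S\sim S''$. So $\sim$ is an equivalence relation, and $\chi(S,S'')=\chi(S,S')\chi(S',S'')$. Let $J$ be the linear span of the \emph{generators} $\xi^S-\chi(S,S')\xi^{S'}$ with $S\sim S'$. Let $\lambda_S$ be the linear functional that sends $\xi^{S'}$ to $\chi(S',S)$ if $S'\sim S$, and to $0$ otherwise. It vanishes on $J$. Since $\lambda_\emptyset(1)=1$, we have $1\notin J$.

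Suppose $P\in J$ has degree less than $2d$. In each class that meets the monomials of $P$, choose one of them, $\xi^S$. Since $\lambda_S(P)=0$, the part of $P$ in that class is a combination of generators $\xi^{S'}-\chi(S',S)\xi^S$ with $\xi^{S'}$ occurring in $P$. Multiplying by $\xi_j$ turns these into generators again. Hence $\xi_jP\in J$. By repetition,
\begin{equation}\label{eq:ideal}
P\in J\text{ and }\deg P+\deg P'\le2d\implies PP'\in J .
\end{equation}

For a coset $R$, let $1_R$ be its indicator function restricted to $\{\pm1\}^k$. It is a product of factors $1-l^2$, one for each affine equation $l=0$ defining $R$, so its degree is at most $2\codim R$. Let $\mathcal F$ consist of the wide cosets $R$ with $1_R\in J$. Then $\G\notin\mathcal F$.

The family $\mathcal F$ contains $\Bad$. For a coset $B$ of the first kind, $1_B=0$. For one of the second kind at $v$, we have $2\cdot1_B=(1-\chi(v)\xi^{S_B})\,1_B$, which is in $J$ by \eqref{eq:ideal}.

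Finally, $\mathcal F$ is closed. Under the premise of \eqref{eq:closed}, the coset $R+K$ is a disjoint union of members of $\mathcal F$, so $1_{R+K}\in J$. Now $1_R=1_{R+K}P'$ with $\deg P'\le2(\codim R-\codim(R+K))$. Thus $1_R\in J$ by \eqref{eq:ideal}. \qed
\end{proof}

\subsection{Dense Loops}\label{sec:dense}

\emph{For the rest of Sect.~\ref{sec:lower} we restrict the moves.} An edge labeled $p$ may only lead from an atom satisfying $t$ to an atom satisfying $\neg s$. Edges labeled by other actions may not be taken. Paths, runs and $L(e)$ now refer to these moves. The restriction depends only on the string of a path, so valid inequalities remain inclusions.

Let $\alpha_j$ be the atom in which exactly $t$ and $t_j$ hold. A string is \emph{inner} if all its actions are $p$ and all its atoms are among $\alpha_1,\dots,\alpha_k$.

\begin{definition}[Dense Configuration]
A configuration $c$ is \emph{dense} if every inner string is a factor of the string of some cycle at $c$. Its \emph{group} $H_c$ is the set of weights of cycles at $c$.
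\end{definition}

Here a cycle is any path from $c$ to $c$. The set $H_c$ is a subgroup because $\G$ is finite. Both density and $H_c$ depend only on the strong component of $c$ in the graph of configurations.

\begin{lemma}[Forcing]\label{lem:force}
Every term has an inner string $z$, its \emph{forcing string}, such that any path visits a dense configuration while reading any occurrence of $z$.
\end{lemma}
\begin{proof}
For each strong component that is not dense, choose an inner string that no path in it reads. Let $z_0$ be an inner string that contains all of these and at least one action. Let $z$ contain more disjoint copies of $z_0$ than there are components. A path that reads $z$ reads some copy within one component, which must be dense. \qed
\end{proof}

The lifting step of the next proof is McNaughton's argument for the star height of group languages~\cite{mcnaughton}.

\begin{lemma}[Index]\label{lem:index}
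If $c$ is a dense configuration of $e$, then $|\G/H_c|\le12k^2N\rho(e)$.
\end{lemma}
\begin{proof}
Let $Q=\G/H_c$. Since $\rho(e)\ge1$, we may assume $|Q|\ge3$. Let $\Gamma$ be the Cayley digraph on $Q$, in which the edge labeled $j$ adds the $j$-th unit vector. Let $C$ be the strong component of $c$. The \emph{potential} of $c'\in C$ is the weight modulo $H_c$ of any path from $c$ to $c'$. It does not depend on the path.

A path in $C$ \emph{lifts} a walk of $\Gamma$ with labels $j_1\cdots j_n$, where $n\ge1$, if its string is an inner string $\alpha_{j_1}p\cdots\alpha_{j_n}p\,\alpha$ and its first potential is the first vertex of the walk. All its potentials are then vertices of the walk.

\emph{Every walk lifts.} There is a label sequence that traverses the given walk from whichever vertex it is started. To build it, treat the starting vertices in turn, each time appending labels that steer to the beginning of the walk and then follow it. By density some path in $C$ reads this sequence, and a subpath lifts the walk.

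\emph{The rank of $\Gamma$ is at most $kN\rho(e)$.} We prove the following by induction on $|X|$. Let $X$ be a set of flowchart nodes inducing a subgraph of rank at most $r$. If all walks of a subgraph $\Delta$ of $\Gamma$ have lifts with nodes in $X$, then $\Delta$ has rank at most $kNr$.

We may assume that $\Delta$ is strongly connected and has an edge. Then a single strong component $X'$ of $X$ suffices to lift all its walks. Otherwise, choose for each component a walk that it does not lift, join these into a closed walk of $\Delta$, and repeat that walk $|X|+1$ times. A lift spends one whole repetition in one component, a contradiction.

The component $X'$ contains a cycle, so deleting some node $v$ from it leaves rank at most $r-1$. At most $kN$ configurations have node $v$ and one of the atoms $\alpha_j$. Delete from $\Delta$ the potentials of those that lie in $C$. Lifts of the remaining walks avoid $v$. By induction the remaining graph has rank at most $kN(r-1)$, which proves the claim.

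\emph{The rank of $\Gamma$ is at least $|Q|/(12k)$.} While some strong component has more than $|Q|/2$ vertices, delete a vertex that lowers its rank. The set $S$ of deleted vertices has size at most the rank of $\Gamma$. For each ordered pair $(\xi,\xi')\in Q^2$, fix a walk from $\xi$ to $\xi'$ with at most $2k$ edges whose labels depend only on $\xi'-\xi$. By translation invariance, each vertex lies on at most $(2k+1)|Q|$ of these walks.

At least $|Q|^2/2$ ordered pairs do not lie in a common strong component of $\Gamma-S$. For each of them, the walk in one of the two directions meets $S$. So $|S|(2k+1)|Q|\ge|Q|^2/4$, and $|S|\ge|Q|/(12k)$. \qed
\end{proof}

Call a term $e$ \emph{shallow} if $12k^2N\rho(e)\le3^d$. Subterms, sums and products of shallow terms are shallow. By Lemma~\ref{lem:index}, the dense configurations of a shallow term have wide groups.

\subsection{Marks}\label{sec:marks}

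All terms in this subsection are shallow. A type or run is \emph{whole} if its first atom satisfies $s$ and its last atom satisfies $\neg t$. The hypotheses of \eqref{eq:hoare} concern only whole runs. The restriction on moves has two consequences.
\begin{description}
\item[(W1)] A run composed before or after a whole run has no actions, and the result is whole. Hence the factors of a run that is not whole are not whole.
\item[(W2)] A dense configuration lies on a cycle with an action, so its atom satisfies $t\wedge\neg s$. On a path through it, no part lying entirely before it or entirely after it is whole.
\end{description}

\begin{definition}[Mark]
A \emph{mark} of $e$ is a triple $m=(u,H,v)$ obtained by splitting an accepting path at a dense configuration $c$. Here $u$ and $v$ are the runs of the two parts, and $H=H_c$. The \emph{type} of $m$ is that of $uv$, and its \emph{coset} is $[m]=\varphi(uv)+H$. We write $M(e)$ for the set of marks of $e$.
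\end{definition}

For composable runs put $w(u,H,v)w'=(wu,H,vw')$. Sums and products create no cycles, so
\begin{equation}\label{eq:leibniz}
M(e+f)=M(e)\cup M(f),\qquad M(e\seq f)=M(e)L(f)\cup L(e)M(f).
\end{equation}
Marks can be \emph{pumped}. If $w$ is the run of a cycle at $c$, then $(uw,H,v)$ is a mark with the same type and coset. In particular, every element of $[m]$ is the weight of a run of $e$ with the type of $m$.

Write $u\preceq u'$ if the string of $u$ is a prefix of the string of $u'$.

\begin{definition}[Entailment]
Let $M$ be a set of marks, $\tau$ a type and $u$ a run. Take the cosets of all marks $(u',H',v')\in M$ of type $\tau$ with $u\preceq u'$, and add $\Bad$ if $\tau$ is whole. Let $\mathcal C_u^\tau(M)$ be the closure of this family. For a mark $m=(u,H,v)$ of type $\tau$, we write $M\models m$ if $[m]\in\mathcal C_u^\tau(M)$.
\end{definition}

\begin{lemma}\label{lem:entail}
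Entailment has the following properties.
\begin{enumerate}
\item A mark $m'=(u',H',v')$ entails every mark $m=(u,H,v)$ of the same type with $u\preceq u'$ and $[m]\subseteq[m']$.
\item If $M$ entails every mark in $M'$ and $M'\models m$, then $M\models m$.
\item If $M\models m$ and $wmw'$ is defined, then $wMw'\models wmw'$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part 1 holds because closed families contain the wide subcosets of their members. Part 2 holds because $u\preceq u'$ implies $\mathcal C_{u'}^\tau(M)\subseteq\mathcal C_u^\tau(M)$. For part 3, translate by $\varphi(w)+\varphi(w')$. If the type of $m$ is whole, then by (W1) this translation is zero and the new type is whole, so $\Bad$ remains available. \qed
\end{proof}

\begin{definition}[Refined Inclusion]
We write $e\sqsubseteq f$ if every run of $e$ that is not whole is a run of $f$, and $M(f)$ entails every mark of $e$.
\end{definition}

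\subsection{Soundness for Shallow Terms}\label{sec:sound}

\begin{proposition}\label{prop:sound}
Every instance of a rule of \K{} whose terms are shallow remains true when $\le$ is read as $\sqsubseteq$. Side conditions keep their meaning.
\end{proposition}
\begin{proof}
We use Lemma~\ref{lem:entail} throughout.

\smallskip\noindent\Ax{Semiring}, \Ax{Shift}, \Ax{Finite}.
The two sides of a semiring law or of \Ax{Shift} have the same runs and marks. The relation $\sqsubseteq$ is reflexive and transitive, and $e\sqsubseteq e+f$. Monotonicity follows from \eqref{eq:leibniz}, since by (W1) and (W2) the runs that must be transferred are not whole. Loop-free terms have no marks.

\smallskip\noindent\Ax{Unfold}.
Each accepting path of the left side gives one of the right side with the same run, and cycles give cycles. So each mark $(u,H,v)$ of the left side gives a mark $(u,H',v)$ of the right side with $H\subseteq H'$.

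\smallskip\noindent\Ax{Det}.
Let $(u,H,v)$ be a mark of $e$ of type $\tau$, at $c$. Choose a cycle $w$ at $c$ that contains the forcing string $z$ of $f$. For every cycle $w'$ at $c$, the run $uww'v$ is in $L(f)$. Since $f$ is deterministic, its accepting paths for these runs agree until they have read $uw$. So they visit a common dense configuration while reading $z$. If its group is $K$, then $\varphi(uv)+h+K\in\mathcal C_u^\tau(M(f))$ for all $h\in H$. Now apply \eqref{eq:closed}.

\smallskip
For the next two rules we classify the marks of $E_\ell$. A mark at $c$ is \emph{internal} if the strong component of $c$ contains no configuration at a hub. That component then lies in one copy of an entry or exit, and has the same group there. A \emph{hub mark} is a mark at a hub. Any other mark is entailed by a hub mark: insert a cycle from $c$ through a hub, and split the path at that hub. So it suffices to treat these two kinds.

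\smallskip\noindent\Ax{Least}.
Runs of $E_\ell$ that are not whole are runs of $x_\ell$, by induction on the number of hub visits and (W1). The premise also gives
\begin{equation}\label{eq:left}
M(x_{\ell'})\models m\ \text{ and }\ w\in L(A_{\ell\ell'})\implies M(x_\ell)\models wm
\end{equation}
whenever $wm$ is defined. By repetition, the same holds for the run $w$ of any path from hub $\ell$ to hub $\ell'$.

An internal mark of $E_\ell$ has the form $wm$, with $w$ such a run, and with $m\in M(f_{\ell'})$ or $m\in M(A_{\ell'\ell''})v$ for some $v\in L(E_{\ell''})$. In the second case $v\in L(x_{\ell''})$ by (W2). The premise gives $M(x_{\ell'})\models m$, and \eqref{eq:left} finishes this case.

Now let $(u,H,v)$ be a hub mark at $c$, where $c$ has node $\ell'$. Let $\epsilon$ be the run of the empty path at $c$, and let $\tau$ be the type of $v$, which is not whole. By \eqref{eq:left} it suffices to show that $\varphi(v)+H$ lies in $\mathcal F=\mathcal C_\epsilon^\tau(M(x_{\ell'}))$.

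If $m$ is a mark of $x_{\ell'}$ of type $\tau$ and $w$ is a cycle at $c$, then $\varphi(w)+[m]\in\mathcal F$ by \eqref{eq:left}. Hence $\mathcal F$ is invariant under translation by $H$. Choose a cycle $w$ at $c$ that contains the forcing string of $x_{\ell'}$. The run $wv$ belongs to $L(E_{\ell'})$ and is not whole, so it belongs to $L(x_{\ell'})$. By Lemma~\ref{lem:force}, $\mathcal F$ contains $\varphi(wv)+K$ for some wide $K$. By invariance it contains $\varphi(v)+h+K$ for all $h\in H$. Now apply \eqref{eq:closed}.

\smallskip\noindent\Ax{Right}.
Runs of $g\seq e^*$ that are not whole are runs of $x$, as before. The premise gives
\begin{equation}\label{eq:right}
M(x)\models m\ \text{ and }\ w\in L(e^*)\implies M(x)\models mw .
\end{equation}
This handles the marks in $M(g)L(e^*)$. An internal mark in the factor $e^*$ has the form $umw$, with $u\in L(g\seq e^*)$, $m\in M(e)$ and $w\in L(e^*)$. By (W2), $u\in L(x)$. So $um\in M(x\seq e)$, and the premise and \eqref{eq:right} apply.

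Let $(u,H,v)$ be a mark at a configuration $c$ at the hub of $e^*$. Let $\tau$ be the type of $u$, which is not whole. By \eqref{eq:right} it suffices to show that $\varphi(u)+H$ lies in $\mathcal F=\mathcal C_u^\tau(M(x))$. Applying \eqref{eq:right} to the cycles at $c$ shows that $\mathcal F$ is invariant under $H$. Choose a cycle $w$ at $c$ that contains the forcing string of $x$. Then $uw\in L(x)$, and an accepting path for it visits a dense configuration after reading $u$. So $\mathcal F$ contains $\varphi(uw)+K$ for some wide $K$. Invariance and \eqref{eq:closed} finish the case.

\smallskip\noindent\Ax{Unique}.
Runs of $x_\ell$ that are not whole are runs of $E_\ell$, by induction on the number of actions, using guardedness and (W1). Let $m=(u,H,v)$ be a mark of $x_\ell$ of type $\tau$. Pump it to $(uw,H,v)$, where $w$ contains the forcing string $z$ of $E_\ell$. Let $n$ exceed the number of actions in $uw$. Using the premise $n$ times, with the \Ax{Semiring} case, gives in matrix notation
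\[
x_\ell\sqsubseteq g:=(f+Af+\dots+A^{n-1}f+A^nx)_\ell .
\]
So $[m]\in\mathcal C_{uw}^\tau(M(g))$. It therefore suffices to show $[m']\in\mathcal C_u^\tau(M(E_\ell))$ for each mark $m'=(u',H',v')$ of $g$ of type $\tau$ with $uw\preceq u'$.

Suppose $m'$ lies in a copy of an entry or exit. If its path ends with a part in some $x_{\ell'}$, that part is not whole by (W2), so its run is also a run of $E_{\ell'}$. Thus $E_\ell$ has a mark $(u',H'',v')$ with $H'\subseteq H''$, as required.

Otherwise $m'=w'm''$, with $w'\in L((A^n)_{\ell\ell'})$ and $m''\in M(x_{\ell'})$. By guardedness $w'$ has at least $n$ actions, so $uw\preceq w'$. Fix a path of $E_\ell$ from the start to hub $\ell'$ with run $w'$. While reading $z$, hence after reading $u$, it visits a dense configuration. Let $K$ be its group. Each element of $[m'']$ is the weight of a run of $x_{\ell'}$ with the type of $m''$. Such a run starts in an atom satisfying $\neg s$, so it is a run of $E_{\ell'}$ and extends the fixed path to an accepting one. Hence $\xi+K\in\mathcal C_u^\tau(M(E_\ell))$ for all $\xi\in[m']$. Now apply \eqref{eq:closed}. \qed
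\end{proof}

\begin{corollary}\label{cor:key}
Consider hypotheses $h\le0$ such that, for each $h$, all its runs are whole and have weights in a single bad coset. Suppose an accepting path of $g$ visits a dense configuration with group $\G$. Then every \K-derivation of $g\le0$ from these hypotheses has rank greater than $3^d/(12k^2N)$.
\end{corollary}
\begin{proof}
Otherwise all its terms are shallow. For a hypothesis $h\le0$ that it uses, each mark of $h$ has a whole type, and by pumping its coset is included in a bad coset. So $h\sqsubseteq0$. Proposition~\ref{prop:sound} gives $g\sqsubseteq0$. But $g$ has a mark with coset $\G$, and $0$ has no marks. Hence $\G\in\cl(\Bad)$, contradicting Lemma~\ref{lem:local}. \qed
\end{proof}

We can now prove the main result.

\begin{theorem}[Lower Bound]\label{thm:main}
There is an $\varepsilon>0$ such that the following holds for all large $k$ in the family of Sect.~\ref{sec:hard}, every choice of terms for the monitors, and every set of indicator variables, with $N$ valuations. Every \K-derivation of \eqref{eq:cover} or \eqref{eq:hoare}, initialized or not, has rank at least $2^{\varepsilon k}/N$.
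\end{theorem}
\begin{proof}
Using \Ax{Semiring} and \Ax{Finite}, each of these derivations extends, without raising its rank, to a derivation of $Z\seq s\seq W\le0$ from the hypotheses $s\seq D_B\le0$. The runs of $s\seq D_B$ are whole and have weights in $B$. An accepting path of $Z\seq s\seq W$ visits the hub of $W$ with atom $\alpha_1$ after one action. That configuration is dense and has group $\G$. Apply Corollary~\ref{cor:key}. \qed
\end{proof}

\section{Case Studies}\label{sec:cases}

We return to the unrestricted semantics and apply Theorem~\ref{thm:main} to specific calculi. Here the $D_{B,a}$ are structured terms of constant size. A vector $\beta\in\{0,1\}^S$ also denotes the test stating that, for $j\in S$, the test $t_j$ holds exactly when $\beta_j=1$. The upper bounds use only the valid inequalities
\begin{equation}\label{eq:mon}
(t\wedge\beta)\seq p\seq D_{B,a+\beta}\le D_{B,a}\quad(\beta\in\{0,1\}^{S_B}),\qquad \neg t\le D_{B,a_B}.
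\end{equation}
Up to renaming there are finitely many of these. By completeness~\cite{kozensmith} they have \KAT-derivations of constant size.

\subsection{With Goto}

\begin{theorem}\label{thm:goto}
The smallest \KG-derivations of \eqref{eq:cover} and \eqref{eq:hoare} have size $2^{\Theta(k)}$.
\end{theorem}
\begin{proof}
The lower bound follows from Theorem~\ref{thm:main} with $N=1$ and Lemmas~\ref{lem:rank} and~\ref{lem:embed}.

For the upper bound, let $E$ have one label for each $\xi\in\G$ and all exits $\neg t$. Put $A_{\xi,\xi+\beta}=(t\wedge\beta)\seq p$ for $\beta\in\{0,1\}^k$, and let the other entries be $0$. This environment is guarded, and the constant family $W$ solves it. So \Ax{Unique} gives $W\le E_0$. The terms $x_\xi=\sum_BD_{B,\xi|_{S_B}}$ satisfy the premise of \Ax{Least}, by \eqref{eq:mon} and because each $\xi$ lies in a bad coset. So $E_0\le x_0=\sum_BD_B$. There are $3^k$ premises for each rule, each derived in size $2^{O(k)}$. \qed
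\end{proof}

\subsection{Without Goto}

\begin{theorem}\label{thm:kat}
The smallest \KAT-derivations of \eqref{eq:cover} and \eqref{eq:hoare} have size $2^{2^{\Theta(k)}}$. Every \KAT-derivation of either has $2^{\Omega(k)}$ steps and contains a term of star height $2^{\Omega(k)}$.
\end{theorem}
\begin{proof}
Theorem~\ref{thm:main} and Lemma~\ref{lem:embed} give a structured term of rank $2^{\Omega(k)}$. Lemma~\ref{lem:rank} then gives the lower bounds on size and star height.

To count steps, we erase inactive subterms, as is usual for Frege systems~\cite{buss}. Take a derivation with $n$ steps. Call a starred term \emph{active} if it occurs in the conclusion or a hypothesis, or if it instantiates a starred subterm of the rule scheme used at some step. There are $O(n+k)$ active terms. Let $\theta$ fix tests and actions, commute with $+$ and $\seq$, and send $e^*$ to $\theta(e)^*$ if $e^*$ is active and to $0$ otherwise. Applying $\theta$ to every step gives a derivation with the same hypotheses and conclusion. Nested stars in it come from distinct active terms, so its star height is $O(n+k)$. Hence $n=2^{\Omega(k)}$.

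For the upper bound, take the matrix $A$ of Theorem~\ref{thm:goto}, of dimension $q=3^k$. Kozen~\cite{kozen94} defines a matrix $A^*$ of structured terms and derives the Kleene algebra laws for it, by induction on the dimension. Each of the $q$ stages multiplies sizes by a polynomial in $q$, so these derivations have size $2^{2^{O(k)}}$. Let $x$ be the sum of row $0$ of $A^*$. Every row of $A$ sums to $t\seq p$, so $1+x\seq t\seq p\le x$. Right induction gives $W\le x\seq\neg t$. Left induction for matrices, with the terms $x_\xi$, gives $x\seq\neg t\le x_0$. \qed
\end{proof}

The lower bounds on size in Theorems~\ref{thm:goto} and~\ref{thm:kat} use only rank. They therefore persist when \Ax{Finite} and \Ax{Det} are added, for the terms of the respective calculus.

\subsection{With Ghost Variables}

\begin{theorem}\label{thm:ghost}
With $k$ three-valued indicator variables, the initialized forms of \eqref{eq:cover} and \eqref{eq:hoare} have \KI-derivations of size $k^{O(1)}$. Any \K-derivation of either that has size $2^{o(k)}$ needs $\Omega(k)$ three-valued variables.
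\end{theorem}
\begin{proof}
The second claim follows from Theorem~\ref{thm:main} and $\rho(e)\le|e|$. For the first, let $y_1,\dots,y_k$ range over $\F$. We write sequencing as juxtaposition. Define
\[
U_j=\neg t_j+t_j\sum_{i\in\F}(y_j=i)(y_j\leftarrow i+1),\qquad U=U_1\cdots U_k,\qquad G=(tUp)^* .
\]
Thus $G$ runs the loop while recording the weight. For $a\in\F^S$, let $\langle a\rangle$ be the test $\bigwedge_{j\in S}y_j=a_j$. The indicator laws give, in constant size,
\begin{align*}
U_j\,(y_j\leftarrow0)&\equiv(y_j\leftarrow0),\\
U_j\,(y_j=i)(y_j\leftarrow0)&\equiv\bigl(\neg t_j\,(y_j=i)+t_j\,(y_j=i-1)\bigr)(y_j\leftarrow0).
\end{align*}
Factors that concern different indices $j$ commute. Treating one index at a time, we obtain in polynomial size, for $|S|\le3$,
\begin{equation}\label{eq:update}
UZ\equiv Z,\qquad U\langle a\rangle Z\equiv\sum_{\beta\in\{0,1\}^S}\beta\,\langle a-\beta\rangle Z .
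\end{equation}
The first equation gives $Ztp\equiv tUpZ$. Hence $Z+GZtp\le GZ$, and right induction gives
\begin{equation}\label{eq:ghost}
Z(tp)^*\le GZ .
\end{equation}

For $B\in\Bad$, put $X_B=\sum_a\langle a\rangle ZD_{B,a}$, where $a$ ranges over $\F^{S_B}$. By \eqref{eq:update} and \eqref{eq:mon},
\[
tUp\,\langle a\rangle ZD_{B,a}\equiv\sum_\beta\langle a-\beta\rangle Z\,(t\wedge\beta)\,p\,D_{B,a}\le X_B ,
\]
and $\langle a_B\rangle Z\,\neg t\le X_B$. Left induction gives $G\langle a_B\rangle Z\,\neg t\le X_B$. Also $ZX_B\equiv ZD_B$, since only $\langle0\rangle$ holds after $Z$.

It remains to derive the Boolean identity $\sum_B\langle a_B\rangle\equiv1$. If some $y_j$ is $0$, a summand of the first kind holds. Otherwise $y_j=1$ and $y_j=-1$ are complementary, and the identity is Tseitin's tautology for a graph of degree $3$. This has Frege proofs of polynomial size~\cite{urquhart}, obtained by adding up the parity constraints one vertex at a time. Such proofs translate line by line into Boolean algebra. Finally, using $Z\equiv ZZ$ and \eqref{eq:ghost},
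\[
ZW\le ZGZ\,\neg t\equiv\sum_BZG\langle a_B\rangle Z\,\neg t\le\sum_BZX_B\equiv Z\sum_BD_B .
\]
This is the initialized form of \eqref{eq:cover}. That of \eqref{eq:hoare} follows by multiplying by $s$. \qed
\end{proof}

By completeness, the auxiliary variables can be removed from this proof. By Theorem~\ref{thm:kat}, any way of doing so within \KAT{} takes it from polynomial to doubly exponential size.

\subsection{Regular Expressions}

\begin{theorem}\label{thm:regex}
There are valid identities between regular expressions, of size $n$ over $O(\sqrt n)$ letters for arbitrarily large $n$, whose derivations from Kozen's axioms~\cite{kozen94} have size $2^{2^{\Omega(\sqrt n)}}$ and $2^{\Omega(\sqrt n)}$ steps. The size bound also holds for Salomaa's system $F_1$~\cite{salomaa}.
\end{theorem}
\begin{proof}
Take letters $p_1,\dots,p_k$. Let $R_B$ denote the words whose letter counts modulo $3$ lie in $B$. We can write $R_B$ as an expression of constant size in the letters of $S_B$ and the sum of the other letters. The identity $(p_1+\dots+p_k)^*\equiv\sum_BR_B$ is valid and has size $n=\Theta(k^2)$.

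In a derivation from Kozen's axioms, replace $p_j$ by $(t\wedge t_j\wedge\bigwedge_{i\ne j}\neg t_i)\seq p$, and any other letter by $0$. This preserves rank. Multiply the conclusion by $s$ on the left and $\neg t$ on the right. With the hypotheses $s\seq R_B\seq\neg t\le0$, Corollary~\ref{cor:key} applies with $N=1$. So the derivation has rank $2^{\Omega(k)}$, and both bounds follow as in Theorem~\ref{thm:kat}.

The system $F_1$ consists of finitely many valid equation schemes, replacement of equals, and the rule that $x=xe+f$ implies $x=fe^*$ when $e$ does not accept the empty word. Reverse all products in a derivation. This preserves its size and the languages $R_B$. The rule becomes a consequence of \Ax{Unique}, \Ax{Least} and \Ax{Shift} for one label. Lemma~\ref{lem:embed} handles the equation schemes, and the same argument applies. \qed
\end{proof}

\section{Related Work}\label{sec:related}

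\noindent\textbf{Proof Size in Kleene Algebra.}
Beier and Holzer~\cite{beierholzer} give upper bounds for Salomaa's system, and observe that polynomial proofs of all regular identities would imply $\mathrm{NP}=\mathrm{PSPACE}$. Worthington~\cite{worthington} constructs, in polynomial space, certificates that consist of automata and matrices relating them. These have at most exponential size, so by Theorem~\ref{thm:regex} they have no polynomial translation into derivations between expressions. We know of no earlier unconditional superpolynomial lower bound for the systems of Kozen or Salomaa. Redko~\cite{redko} and Conway~\cite{conway} used groups to show that finitely many equations cannot be complete. The calculi studied here are complete, so our interpretation can only be sound for terms of bounded rank.

\smallskip\noindent\textbf{Star Height and Expression Size.}
Cycle rank is due to Eggan~\cite{eggan}, and the lifting argument to McNaughton~\cite{mcnaughton}. Gruber and Holzer~\cite{gruberholzer} relate rank to separators and to the logarithm of expression size. They, and Gelade and Neven~\cite{geladeneven}, prove doubly exponential lower bounds on expressions for prescribed languages, such as complements. In our inequalities both sides denote the same simple language, and a derivation may choose its intermediate languages freely. Proposition~\ref{prop:sound} is what forces a complex term to appear.

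\smallskip\noindent\textbf{Proof Complexity.}
The parity principle is Tseitin's~\cite{tseitin}, and its use on expanders is Urquhart's~\cite{urquhart}. Lemma~\ref{lem:local} adapts the degree bounds of Grigoriev~\cite{grigoriev} and Buss et al.~\cite{bgip}. Hrube\v{s}~\cite{hrubes} proves exponential lower bounds for modal calculi that contain all of classical propositional logic. His method, monotone interpolation, differs from ours.

\smallskip\noindent\textbf{Non-Local Control Flow.}
Environments with a single uniqueness rule, and the indicator laws we use, come from Van Koevering et al.~\cite{source}. Indicator variables go back to $\mathsf{KAT{+}B!}$~\cite{katb} and \CFGKAT~\cite{cfgkat}, for which practical decision procedures exist~\cite{symbolic}. Ten Cate and Kapp\'e~\cite{tencate} show that no finite set of regular control-flow operations expresses all deterministic behavior. Their result concerns which programs can be written, whereas ours concerns the size of proofs.

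\section{Conclusion and Future Work}\label{sec:conclusion}

We gave valid inequalities for which both exponentials in the completeness proof of \KAT{} are necessary. For these inequalities, environments remove exactly one exponential, and linearly many initialized indicator variables remove both. The same bounds hold for an entailment between Hoare triples about deterministic programs.

Three questions remain open. A substitution rule can instantiate a lemma without displaying the instances of its intermediate terms, so our argument does not cover it. Our bound says nothing once the number of valuations exceeds $2^{\varepsilon k}$, which leaves proofs with unrestricted indicator variables open. Finally, we do not know whether $\sqrt n$ can be replaced by $n$ in Theorem~\ref{thm:regex}.

\begin{thebibliography}{99}
\bibitem{beierholzer} Beier, S., Holzer, M.: On regular expression proof complexity. In: DLT (2017)
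\bibitem{buss} Buss, S.R.: Some remarks on lengths of propositional proofs. Arch. Math. Logic 34 (1995)
\bibitem{bgip} Buss, S., Grigoriev, D., Impagliazzo, R., Pitassi, T.: Linear gaps between degrees for the polynomial calculus modulo distinct primes. J. Comput. Syst. Sci. 62(2) (2001)
\bibitem{tencate} ten Cate, B., Kapp\'e, T.: Algebras for deterministic computation are inherently incomplete. Proc. ACM Program. Lang. 9(POPL) (2025)
\bibitem{cks} Cohen, E., Kozen, D., Smith, F.: The complexity of Kleene algebra with tests. Technical report, Cornell University (1996)
\bibitem{conway} Conway, J.H.: Regular Algebra and Finite Machines. Chapman and Hall (1971)
\bibitem{eggan} Eggan, L.C.: Transition graphs and the star-height of regular events. Michigan Math. J. 10(4) (1963)
\bibitem{geladeneven} Gelade, W., Neven, F.: Succinctness of the complement and intersection of regular expressions. In: STACS (2008)
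\bibitem{katb} Grathwohl, N.B.B., Kozen, D., Mamouras, K.: KAT + B! In: CSL-LICS (2014)
\bibitem{grigoriev} Grigoriev, D.: Tseitin's tautologies and lower bounds for Nullstellensatz proofs. In: FOCS (1998)
\bibitem{gruberholzer} Gruber, H., Holzer, M.: Finite automata, digraph connectivity, and regular expression size. In: ICALP (2008)
\bibitem{hlw} Hoory, S., Linial, N., Wigderson, A.: Expander graphs and their applications. Bull. Amer. Math. Soc. 43(4) (2006)
\bibitem{hrubes} Hrube\v{s}, P.: Lower bounds for modal logics. J. Symb. Log. 72(3) (2007)
\bibitem{kozen94} Kozen, D.: A completeness theorem for Kleene algebras and the algebra of regular events. Inf. Comput. 110(2) (1994)
\bibitem{kozen97} Kozen, D.: Kleene algebra with tests. ACM Trans. Program. Lang. Syst. 19(3) (1997)
\bibitem{kozen08} Kozen, D.: Nonlocal flow of control and Kleene algebra with tests. In: LICS (2008)
\bibitem{kozensmith} Kozen, D., Smith, F.: Kleene algebra with tests: completeness and decidability. In: CSL (1996)
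\bibitem{mcnaughton} McNaughton, R.: The loop complexity of pure-group events. Inf. Control 11 (1967)
\bibitem{redko} Redko, V.N.: On defining relations for the algebra of regular events. Ukrain. Mat. Zh. 16 (1964)
\bibitem{salomaa} Salomaa, A.: Two complete axiom systems for the algebra of regular events. J. ACM 13(1) (1966)
\bibitem{gkat} Smolka, S., Foster, N., Hsu, J., Kapp\'e, T., Kozen, D., Silva, A.: Guarded Kleene algebra with tests: verification of uninterpreted programs in nearly linear time. Proc. ACM Program. Lang. 4(POPL) (2020)
\bibitem{tseitin} Tseitin, G.S.: On the complexity of derivation in propositional calculus. In: Studies in Constructive Mathematics and Mathematical Logic, Part II (1968)
\bibitem{urquhart} Urquhart, A.: Hard examples for resolution. J. ACM 34(1) (1987)
\bibitem{source} Van Koevering, S., Silva, A., Zhang, C., Kapp\'e, T.: CF-GKAT: a complete calculus for non-local control flow. arXiv:2611.14201 (2026)
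\bibitem{worthington} Worthington, J.: Automatic proof generation in Kleene algebra. In: RelMiCS/AKA (2008)
\bibitem{symbolic} Zhang, C., Fu, Q., Ji, H., Santacruz Del Valle, I., Silva, A., Gaboardi, M.: Outrunning big KATs: efficient decision procedures for variants of GKAT. arXiv:2601.09986 (2026)
\bibitem{cfgkat} Zhang, C., Kapp\'e, T., Narv\'aez, D.E., Naus, N.: CF-GKAT: efficient validation of control-flow transformations. Proc. ACM Program. Lang. 9(POPL) (2025)
\end{thebibliography}

\end{document}
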